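# Who Needs to Know the Electorate? Choosing the Scoring Rule After the Votes Are In

Claude

*Autonomous unpublished manuscript*

## Abstract

The positional scoring rule that learns an election's outcome fastest depends on the distribution of voters' rankings. An organizer who knew that distribution would already know the outcome. We ask how much of the optimal learning rate is available to an organizer who has only the ranked ballots.

We answer this question in the design-invariant model of Garg, Gelauff, Sakshuwong, and Goel (2019). Any scoring rule fixed in advance can be slower than the best $K$-Approval rule by an unbounded factor. A simple rule that chooses scores after seeing the ballots loses only a factor of 4 in close elections, whatever the number of candidates. No voting rule has a better guarantee.

More generally, against scoring rules with $n+1$ distinct scores, the optimal factor is within $1/n$ of $n+2$ once there are $2n+4$ candidates. For large $n$ it is exactly $(n+2+\sqrt{n^2+4n})/2$. Against all scoring rules on $M$ candidates it is $M/2+O(1)$.

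## 1 Introduction

Two ways of counting ballots can agree in the limit and still need very different numbers of voters. Garg et al. (2019) measure this difference by a large deviation *learning rate*. In one of their participatory budgeting elections, 400 voters identify the eventual winner with probability 80% under 1-Approval and 99.9% under 2-Approval.

As those authors point out, finding the rate optimal rule requires the voter distribution. With ranked ballots, however, the scores need not be fixed before the election. The organizer can announce a procedure that selects them from the ballots. The risk is that a losing candidate gets many chances to find a scoring rule that happens to favor her.

We determine the cost of this choice. The *price of ignorance* is the smallest worst-case factor by which any voting rule falls short of an organizer who knows the distribution and uses the best scoring rule for it. At high confidence, this is a factor in the number of voters needed. Section 3 gives the definitions. The results are as follows.

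- **Section 4.** We give a rule based on convex optimization and bound its error for every number of voters. Its price against the best $K$-Approval rule is 4, which is optimal.
- **Section 5.1.** We find the price against richer scoring rules. Each additional distinct score adds about one to the price, until it levels off at half the number of candidates.
- **Section 5.2.** We show that a large price requires two candidates to receive nearly equal scores on most ballots. Otherwise, in close elections, the rule of Section 4 is within a factor of about 4 of every scoring rule.

The Appendix contains all proofs.

## 2 Related work

**Learning properties of voting rules.** The closest work is that of Garg et al. (2019), whose model and rates we use. They optimize the scoring rule for a given distribution and study randomization between rules. Caragiannis, Procaccia, and Shah (2013) identify rules that recover a true ranking under whole families of noise models. Caragiannis and Micha (2017) show that a random $K$ can greatly outperform a fixed $K$ under the Mallows model. Caragiannis et al. (2019) fit a scoring rule to a partly known true ranking. We know of no earlier bound on the price of ignorance for this model.

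**Competing with an informed designer.** Asking for the largest universally attainable fraction of an error exponent is the competitive minimax approach of Feder and Merhav (2002). Komiyama, Tsuchiya, and Honda (2022) and Degenne (2023) study such ratios for fixed-budget bandits, where the informed designer chooses which arms to sample. The form of our rule in Section 5.1 and the change of measure in our lower bounds are standard in this literature. The general theory leaves a variational problem over pairs of distributions. Our contribution is to solve that problem for scoring rules.

**Tests based on betting.** The bets in Section 4 are those that Arnold et al. (2026) use to test stochastic dominance sequentially. They prove validity and power results for that test. Maximizing over the bets gives the best constant portfolio of Cover (1991), a dual form of empirical likelihood (Owen 1988). We bound this maximum using an expansion from Ordentlich and Cover (1998). What we add is the comparison of its error exponent with those of the scoring rules.

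## 3 Model

### 3.1 Model primitives

**Candidates, voters, and goal.** There are $M$ candidates. The rankings $\sigma_1,\dots,\sigma_N$ are drawn independently from a distribution $F$, and $\sigma(i)$ is the position of candidate $i$. An *outcome* divides the candidates into at least two ordered tiers of prescribed sizes. Examples are a set of $W$ winners and a full ranking. Our results hold for every such goal.

**Scoring rules.** A scoring rule $\beta$ is a non-constant, non-increasing function of position. Its *step* at cut $k\in\{1,\dots,M-1\}$ is $w_k=\beta(k)-\beta(k+1)\ge0$. Let $\mathcal B_n$ be the set of rules with at most $n$ nonzero steps. Up to affine changes, $\mathcal B_1$ consists of the $K$-Approval rules. The set $\mathcal B_{M-1}$ contains all scoring rules.

For candidates $i,j$, define the vector $X=X^{ij}(\sigma)$ by
$$X_k=\mathbb I[\sigma(i)\le k]-\mathbb I[\sigma(j)\le k].$$
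Then $\beta(\sigma(i))-\beta(\sigma(j))=w\cdot X$. All nonzero coordinates of $X$ have the same sign.

**Design invariance and rates.** The distribution $F$ is *design-invariant* if all scoring rules converge to the same outcome $O^*$. Call $(i,j)$ a *separated pair* if $O^*$ puts $i$ in a higher tier than $j$. We use the following facts from Garg et al. (2019, Propositions 1–4).

- $F$ is design-invariant with outcome $O^*$ if and only if $\mathbb E_FX^{ij}_k>0$ for every $k$ and every separated pair.
- The error of $\beta$ then decays exponentially at rate $r(\beta)=\min r_{ij}(\beta)$, where the minimum is over separated pairs and
$$1-e^{-r_{ij}(\beta)}=\sup_{s\ge0}\mathbb E_F\big[1-e^{-s\,w\cdot X^{ij}}\big].\tag{1}$$
- For $K$-Approval, (1) equals $\big(\sqrt{\Pr(X_K=1)}-\sqrt{\Pr(X_K=-1)}\big)^2$.

### 3.2 The price of ignorance

A *voting rule* $f$ is any map, possibly randomized, from lists of rankings to outcomes. It does not depend on $F$. Its learning rate is
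$$r(f;F)=\liminf_{N\to\infty}-\tfrac1N\log\Pr\nolimits_F\big(f(\sigma_1,\dots,\sigma_N)\ne O^*\big).$$
We compare this with the informed organizer's rate $R_n(F)=\sup_{\beta\in\mathcal B_n}r(\beta)$. Our focus is on close elections, where $R_n(F)$ is small and many voters are needed.

**Definition 1.** The *price of ignorance* $\rho_n$ is the infimum of the $\rho$ for which there are a voting rule $f$ and an $\epsilon>0$ such that $r(f;F)\ge R_n(F)/\rho$ for every design-invariant $F$ with $R_n(F)\le\epsilon$.

Our upper bounds hold for all design-invariant $F$ when stated in terms of
$$H_n(F)=\min_{(i,j)\text{ separated}}\ \sup\Big\{\mathbb E_F\big[1-e^{-w\cdot X^{ij}}\big]:\ w\ge0,\ |\mathrm{supp}\,w|\le n\Big\}.$$
This benchmark even allows a different scoring rule for each pair. By (1), $H_n\ge1-e^{-R_n}$. A guarantee $r(f;F)\ge H_n(F)/\rho$ therefore implies $\rho_n\le\rho$.

Fixing the scores in advance gives no finite price.

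**Proposition 1.** *Let $M\ge6$. For every scoring rule $\beta$, there is a sequence of design-invariant distributions along which $R_1\to0$ and $r(\beta)/R_1\to0$.*

The same holds for any fixed randomization between scoring rules, because their average learns at least as fast (Garg et al. 2019, Theorem 1).

## 4 Learning Rates and Optimal Design

### 4.1 Learning rates

To compare $i$ with $j$, let $i$ choose a scoring rule with scores in $[0,1]$ and bet on it. Each ballot multiplies her wealth by one plus her score advantage over $j$. The most she can earn is
$$V_{ij}=\max_{u\ge0,\ \sum_ku_k\le1}\ \prod_{v=1}^N\big(1+u\cdot X^{ij}(\sigma_v)\big).$$

**Definition 2.** Under the *betting rule* $f_{\rm bet}$, candidate $i$ beats $j$ if $V_{ij}>V_{ji}$. Candidates are sorted into tiers by the number of candidates they beat, with ties broken at random.

Computing $\log V_{ij}$ is a concave maximization in $M-1$ variables.

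**Rates for a pair of candidates.** Define
$$J_{ij}=\sup_{u\ge0,\ \sum_ku_k<1}\mathbb E_F\left[\frac{u\cdot X^{ij}}{1+u\cdot X^{ij}}\right].$$

**Proposition 2.** *If $\mathbb E_FX^{ij}\ge0$ in every coordinate, then for every $N$,*
$$\Pr(V_{ji}\ge V_{ij})\le(N+1)^{(M-1)/2}(1-J_{ij})^{N/2}.$$

No bet is favorable to $j$ in expectation, so her freedom to choose one in hindsight raises her expected wealth only polynomially. Candidate $i$ needs just one favorable bet.

**Rates for the outcome.** Every scoring rule that learns quickly can be converted into such a bet.

**Theorem 1.** *For every design-invariant $F$, every $n$, and every $N$, the betting rule errs with probability at most*
$$M^2(N+1)^{(M-1)/2}\Big(1-\frac{H_n(F)}{n+1}\Big)^{N/2}.$$
*In particular, $r(f_{\rm bet};F)\ge H_1(F)/4$. Further, $r(f_{\rm bet};F)\ge R_1(F)/13$, whether or not the election is close.*

### 4.2 Optimal design and discussion

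**Theorem 2.** *For $M\ge6$, the price of ignorance against $K$-Approval is $\rho_1=4$.*

For the lower bound, take two cuts $K,K'$ that nearly always separate $i$ and $j$ on the same ballots, so that they share their noise. In one electorate, $i$ leads at $K$ and is almost tied at $K'$. In another, $j$ leads at $K'$ and is almost tied at $K$. The informed organizer errs only when noise erases the whole lead. Half as much noise makes the two electorates indistinguishable, and rates are quadratic in the deviation.

The proof of Theorem 1 also covers two simpler versions of the rule.

- If $u$ may have only one nonzero coordinate, the rule decides each pair at the $K$ with the largest sign-test likelihood ratio. The guarantee for $n=1$ remains, with $(N+1)^{(M-1)/2}$ replaced by $\sqrt{M(N+1)}$.
- If voters rank only their top $L$ candidates, restrict $u$ to the first $L$ cuts. The guarantees then hold against scoring rules whose steps lie at those cuts.

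## 5 Theoretical Design Insights

### 5.1 What do more scores cost?

The price against $K$-Approval does not grow with the number of available values of $K$. The price does grow with the number of steps that the informed organizer may combine. Let
$$\lambda_n=\frac{n+2+\sqrt{n^2+4n}}2,\qquad\text{so that}\quad\lambda_n+\frac1{\lambda_n}=n+2.$$

**Theorem 3.** *Let $n\ge1$ and $M\ge2n+4$. Then*
$$n+2-\frac1{n+1}<\lambda_n\le\rho_n\le n+2+\frac1n.$$
*There is an absolute constant $n_0$ such that $\rho_n=\lambda_n$ for all $n\ge n_0$. The upper bounds hold for every $M$.*

The lower bound uses rare ballots. Suppose $n$ rare types of ballot each put $i$ just above $j$, at $n$ different cuts. Another $n$ types put $j$ just above $i$, at other cuts. One further type, with $i$ first and $j$ last, offsets all of $j$'s gains. The informed organizer scores only $i$'s cuts, and errs only if all $n+1$ types favoring $i$ are absent. The uninformed organizer is in doubt as soon as the last type is absent.

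For $n\geq 2$, the upper bounds use a different rule. It returns the outcome of any design-invariant $P$ whose relative entropy from the observed ballots is less than $H_n(P)/\rho$. The main work is to show that two such distributions cannot disagree.

In the example, the two candidates need disjoint sets of cuts. This turns out to be necessary, and so the price stops growing near $n=M/2$.

**Theorem 4.** *For $M\ge11$, the price of ignorance against all scoring rules satisfies*
$$\frac M2-1\le\rho_{M-1}\le\frac{M+9}2.$$
*For every $n\le M-1$, we have $\min\{n+1,\frac M2-1\}\le\rho_n\le\min\{n+3,\frac{M+9}2\}$.*

### 5.2 When is the price small?

In the examples above, the best scoring rule ties the pivotal candidates on almost every ballot. A large price requires something of this kind.

**Proposition 3.** *Let $F$ be design-invariant, and normalize $\beta$ so that $\beta(1)=1$ and $\beta(M)=0$. Put $h=1-e^{-r(\beta)}$. Suppose that every separated pair has $\mathbb E_F[(\beta(\sigma(i))-\beta(\sigma(j)))^2]\ge q$, where $q\ge4h$. Then*
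$$r(f_{\rm bet};F)\ge\frac{h}{4+8\sqrt{h/q}}.$$

For example, suppose each pair of candidates occupies the first and last positions with probability at least a fixed $q>0$. As the election becomes close, the betting rule is within a factor $4+o(1)$ of every scoring rule.

## 6 Discussion

Ranked ballots let an organizer compete with the best $K$-Approval rule at a constant cost, with no advance knowledge of the voters. Competing with the best scoring rule costs about $M/2$ in the worst case.

Several questions remain. For $2\le n<n_0$, Theorem 3 leaves a gap of less than $2/n$. We do not know whether the rules behind Theorems 3 and 4 can be computed efficiently, although Theorem 1 matches their prices up to a constant factor. Our comparisons concern exponents, and we have not tested the betting rule on election data. Finally, real electorates are only approximately design-invariant, and it would be useful to know how the price changes under small violations.

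## Appendix: Proofs

**Notation.** Logarithms are natural, $D(Q\|P)$ is relative entropy, and vector inequalities are coordinatewise. We write $\mathbf 1_I$ for the indicator vector of a set $I$ of cuts, $e_k$ for a unit vector, and $\mathbf 1$ for the all-ones vector. Every value of $X$ has the form $\pm\mathbf 1_I$.

For parameters $\rho\ge2c>0$ and for $y\ge0$, put
$$\gamma(y)=\frac{1-e^{-y}}{\rho-c(1-e^{-y})}=\frac{e^y-1}{\rho+(\rho-c)(e^y-1)}.$$

**Lemma 1.** *Suppose nonnegative numbers $y_k$ sum to $y$, and at most $\ell$ of them are nonzero, where $\ell>0$ is real. Then*
$$\gamma(y)\le\sum_k\gamma(y_k)\le\ell\,\gamma(y/\ell)\le y/\rho.$$

*Proof.* The derivative $\gamma'(y)=\rho e^y/((\rho-c)e^y+c)^2$ is non-increasing on $y\ge0$, because $\rho-c\ge c$. So $\gamma$ is concave with $\gamma(0)=0$, and hence subadditive. The remaining inequalities follow from Jensen's inequality and the fact that $t\gamma(y/t)$ increases with $t$ to $y\gamma'(0)=y/\rho$. ∎

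### A.1 Learning rates of the betting rule

**Proof of Proposition 2.** Put $u_0=1-\sum_{k\ge1}u_k$ and $X_0=0$. Then $1-u\cdot X=\sum_{k=0}^{M-1}u_k(1-X_k)$, and each $1-X_k$ is nonnegative with mean at most 1. Expand
$$\prod_v\big(1-u\cdot X(\sigma_v)\big)=\sum_\nu u^\nu Z_\nu,$$
where $\nu$ ranges over vectors of $M$ nonnegative integers with sum $N$. There are at most $(N+1)^{M-1}$ of these.

The coefficient $Z_\nu\ge0$ is a sum of $\binom N\nu$ products, each with mean at most 1 by independence. Since $\binom N\nu u^\nu\le1$, we get $V_{ji}\le\sum_\nu Z_\nu/\binom N\nu$. Thus $\mathbb EV_{ji}\le(N+1)^{M-1}$.

For each fixed $u$ with $\sum_{k\ge1}u_k<1$, independence gives $\mathbb E[1/V_{ij}]\le(\mathbb E[1/(1+u\cdot X)])^N$. Hence $\mathbb E[1/V_{ij}]\le(1-J_{ij})^N$. The Markov and Cauchy–Schwarz inequalities finish the proof:
$$\Pr(V_{ji}\ge V_{ij})\le\mathbb E\sqrt{V_{ji}/V_{ij}}\le\sqrt{\mathbb EV_{ji}\cdot\mathbb E[1/V_{ij}]}.\qquad∎$$

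**Proof of Theorem 1.** Let $w\ge0$ have at most $n$ nonzero coordinates. Use $\gamma$ with $\rho=n+1$ and $c=1$, and put $u_k=\gamma(w_k)<1/n$. Then $\sum u_k<1$. We claim that
$$\frac{u\cdot X}{1+u\cdot X}\ge\frac{1-e^{-w\cdot X}}{n+1}.\tag{2}$$

For $X=\pm\mathbf 1_I$, write $y=\sum_Iw_k$ and $U=\sum_Iu_k$. If $X=\mathbf 1_I$, then (2) is equivalent to $U\ge\gamma(y)$, which holds by Lemma 1. If $X=-\mathbf 1_I$, put $\tau=e^{y/n}-1$. Lemma 1 gives $U\le n\tau/(n+1+n\tau)$, so
$$\frac U{1-U}\le\frac{n\tau}{n+1}\le\frac{e^y-1}{n+1}.$$
This is again (2).

It follows that $J_{ij}\ge H_n/(n+1)$ for every separated pair. If $i$ beats $j$ in all such pairs, sorting by wins returns $O^*$. Proposition 2 and a union bound give the error bound.

For the last assertion, the case $n=1$ gives a rate of at least $-\frac12\log\frac{1+e^{-R_1}}2$. This function is concave in $R_1$, vanishes at 0, and exceeds $0.33$ at $4.2$. It is therefore at least $R_1/13$ when $R_1\le4.2$.

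For $R_1>4.2$, let $K$ be optimal. By (1), each separated pair has $\Pr(X_K\ne1)\le e^{-R_1}$. If fewer than $N/5$ ballots have $X_K\ne1$, then $V_{ji}\le2^{N/5}$, while the bet $u=0.6e_K$ gives $V_{ij}\ge(1.6^4\cdot0.4)^{N/5}>2^{N/5}$. So the pair's error probability is at most $\binom N{\lceil N/5\rceil}e^{-R_1N/5}$. The rate is at least $R_1/5-0.501\ge R_1/13$. ∎

**Proof of Proposition 3.** Fix a separated pair and put $Y=w\cdot X\in[-1,1]$. The function $\phi(s)=\mathbb E[1-e^{-sY}]$ is concave, and its supremum over $s\ge0$ is at least $h$.

Let $s_0=2\sqrt{h/q}\le1$. If $\phi'(s_0)\le0$, the supremum is attained in $[0,s_0]$. Otherwise,
$$\phi(s_0)\ge\phi(s_0)-s_0\phi'(s_0)=s_0^2\,\mathbb E\Big[Y^2\int_0^1te^{-ts_0Y}dt\Big]\ge s_0^2q(1-2/e)\ge h.$$
In either case, some $s\in(0,s_0]$ has $\phi(s)\ge h$.

For $|y|\le1$, the inequality $e^{-s}\ge(2-s)/(2+s)$ gives
$$sy-(1-e^{-sy})=s^2y^2\int_0^1(1-t)e^{-tsy}dt\ge y^2(e^{-s}-1+s)\ge\frac{s^2y^2}{2+s}.$$
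With $a=s/(2+2s)$, we obtain
$$\frac{ay}{1+ay}\ge ay-\frac{a^2y^2}{1-a}=a\Big(y-\frac{sy^2}{2+s}\Big)\ge\frac{1-e^{-sy}}{2+2s}.$$
The bet $u=aw$ thus shows that $J_{ij}\ge h/(2+2s_0)$. By Proposition 2, the rate is at least $h/(4+4s_0)$. ∎

### A.2 Upper bounds on the price

Fix $n$ and $\rho$. A design-invariant $P$ *claims* a distribution $Q$ if $\rho D(Q\|P)<H_n(P)$. Let $\hat F$ be the empirical distribution of the ballots. The rule $f_{n,\rho}$ returns the outcome of some $P$ that claims $\hat F$, and an arbitrary outcome if there is none.

Suppose that no $Q$ is claimed by two distributions with different outcomes. Then the rule is correct whenever the true $F$ claims $\hat F$. The method of types gives $\Pr(D(\hat F\|F)\ge t)\le(N+1)^{M!}e^{-Nt}$ (Cover and Thomas 2006, Section 11.2). Hence
$$r(f_{n,\rho};F)\ge H_n(F)/\rho.$$
It remains to exclude conflicting claims.

Let $w,w'\ge0$. A *certificate at level $\rho$* for $(w,w')$ consists of $\kappa>0$ and vectors $u,u'\ge0$ such that, for every $X=\pm\mathbf 1_I$, the numbers
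$$A=1-\frac{1-e^{-w\cdot X}}\rho-u\cdot X,\qquad A'=1-\frac{1-e^{w'\cdot X}}\rho+u'\cdot X$$
are positive and satisfy $A^\kappa A'\ge1$.

**Lemma 2.** *If $(w,w')$ has a certificate at level $\rho$, there are no distributions $Q,P,P'$ with $\mathbb E_PX\ge0\ge\mathbb E_{P'}X$ and*
$$\rho D(Q\|P)<\mathbb E_P[1-e^{-w\cdot X}],\qquad\rho D(Q\|P')<\mathbb E_{P'}[1-e^{w'\cdot X}].\tag{3}$$

*Proof.* For a positive function $B$, applying $\log t\le t-1$ to $t=BP/Q$ gives
$$\mathbb E_Q\log B\le D(Q\|P)+\mathbb E_PB-1.\tag{4}$$
With $B=A$, the hypotheses give $\mathbb E_Q\log A<0$. In the same way, $\mathbb E_Q\log A'<0$. This contradicts $\kappa\log A+\log A'\ge0$. ∎

**Lemma 3.** *Let $w,w'\ge0$ have $s$ and $s'$ nonzero coordinates. A certificate at level $\rho$ exists in each of the following cases:*

*(a) $n\ge2$, $\ s,s'\le n$, and $\rho=n+2+1/n$;*

*(b) $m\ge5$, $\ s+s'\le2m$, and $\rho=m+4$;*

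*(c) $n$ is sufficiently large, $\ s,s'\le n$, and $\rho=\lambda_n$.*

*Proof.* In each case we choose $\kappa$ and $c\in[1,\rho/2]$, and set
$$u_k=\gamma(w'_k)/\kappa,\qquad u'_k=\kappa\,\gamma(w_k).$$
Replacing $(w,w',\kappa,X)$ by $(w',w,1/\kappa,-X)$ exchanges $A$ and $A'$. The conditions used in each verification below are invariant under this exchange. It therefore suffices to treat $X=\mathbf 1_I$. Put
$$y=\sum_Iw_k,\qquad y'=\sum_Iw'_k,\qquad x=\frac{1-e^{-y}}\rho\in[0,1/\rho],\qquad\alpha=1-x.$$
By Lemma 1,
$$A=\alpha-\sum_Iu_k,\qquad A'\ge1+\frac{e^{y'}-1}\rho+\frac{\kappa x}{1-cx}.\tag{5}$$

**A common estimate.** Suppose that a real number $m$ satisfies
$$m\le(1-1/\rho)(\rho-c),\qquad\max(s,2)\le m/\kappa,\qquad\max(s',2)\le\kappa m.\tag{6}$$
Put $\ell=\kappa m$, $\tau=e^{y'/\ell}-1$, and $z=m\tau$. Since $\rho-c\ge m/\alpha$, Lemma 1 gives
$$\sum_Iu_k\le\frac{m\tau}{\rho+(\rho-c)\tau}\le\frac{\alpha z}{\alpha\rho+z}.$$
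Thus $A\ge\alpha^2\rho/(\alpha\rho+z)>0$. Equivalently,
$$1/A\le1+\xi+\zeta,\qquad\text{where }\ \xi=\frac x\alpha,\quad\zeta=\frac z{\alpha^2\rho}.\tag{7}$$
Since $\ell\ge2$, we have $e^{y'}-1=(1+\tau)^\ell-1\ge\ell\tau+\ell(\ell-1)\tau^2/2$. Substituting in (5) gives
$$A'\ge1+\kappa(\xi+\zeta+\Delta),\qquad\Delta=\frac{(c-1)x^2}{\alpha(1-cx)}-\frac{(2-x)xz}{\alpha^2\rho}+\frac{(\ell-1)z^2}{2m\rho}.\tag{8}$$

**Case (a).** Take $\kappa=1$, $m=n$, and $c=\rho-n\rho/(\rho-1)$. Then (6) holds, and
$$c-1=\frac{2n^2+2n+1}{n(n^2+n+1)}\in(0,1).$$
By (7) and (8), it suffices to show $\Delta\ge0$. As a quadratic in $z$, $\Delta$ has nonpositive discriminant if
$$c-1\ge\frac{2n}{(n-1)\rho}\cdot\frac{(1-x/2)^2(1-cx)}{(1-x)^3}.\tag{9}$$
Expanding shows that $(1-x/2)^2(1-2x)\le(1-x)^3$. Since $c\le2$, we also have $(1-cx)/(1-2x)\le(\rho-c)/(\rho-2)$. So the right side of (9) is at most
$$\frac{2n^2}{(n-1)(\rho-1)(\rho-2)}=\frac{2n^4}{(n-1)(n^2+n+1)(n^2+1)}.$$
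Inequality (9) follows because, for $n\ge2$,
$$(2n^2+2n+1)(n-1)(n^2+1)-2n^5=n^3-n^2-n-1>0.$$

**Case (b).** Take $c=3$. Choose $\kappa=s'/m$ if $s'>m$, choose $\kappa=m/s$ if $s>m$, and choose $\kappa=1$ otherwise. Then $\kappa\in[1/2,2]$, and (6) holds because $ss'\le m^2$ and $m\ge5$. Since $\alpha^4\rho\ge\rho-4=m$,
$$\Delta\ge2\xi^2-2\xi\zeta+\tfrac{\ell-1}2\zeta^2.$$

If $\kappa\le1$, then $\ell\ge2$ gives $\Delta\ge\frac12(2\xi-\zeta)^2\ge0$. Hence $A^{-\kappa}\le1+\kappa(\xi+\zeta)\le A'$.

If $1<\kappa\le2$, then $\ell\ge5$ gives $\Delta-\frac12(\xi+\zeta)^2\ge\frac32(\xi-\zeta)^2\ge0$. By Taylor's theorem,
$$A^{-\kappa}\le1+\kappa(\xi+\zeta)+\tfrac\kappa2(\xi+\zeta)^2\le A'.$$

**Case (c), with no small step.** Here $n=(\rho-1)^2/\rho$. Suppose first that every nonzero coordinate of $w$ and $w'$ is at least $1/10$. Take $c=\kappa=1$ and $m=n$, so that (6) holds. Either $y'=z=0$, or $z\ge y'\ge1/10$. Since $x\le1/\rho$, for large $n$ we get
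$$\Delta=\frac z\rho\Big(\frac{(n-1)z}{2n}-\frac{(2-x)x}{\alpha^2}\Big)\ge0.$$
As in case (a), this suffices.

**Case (c), with a small step.** Now suppose, by symmetry, that $w'$ has a nonzero coordinate below $1/10$. Then $\sum(1-e^{-w_k})\le n$ and $\sum(1-e^{-w'_k})\le n-0.9$. Take $c=5/4$ and $\kappa=1-0.45/n$. Since $\gamma(t)\le(1-e^{-t})/(\rho-c)$, we have
$$\sum_ku_k\le\frac{n-0.45}{\rho-c},\qquad\sum_ku'_k\le\frac{n-0.45}{\rho-c},\qquad|\log\kappa|\le\frac1n.$$
We use only these three properties, which are invariant under the exchange.

Because $(1-1/\rho)(\rho-c)\ge n-0.25$, (5) gives $A\ge1/(5\rho)$. If $y'\ge4\log\rho$, then for large $n$,
$$A'\ge e^{y'}/\rho\ge\rho^3\ge(5\rho)^2\ge A^{-\kappa}.$$

Otherwise put $a=x+y'/(\kappa\rho)$, which is uniformly $O(\log n/n)$. Lemma 1 gives $A\ge1-a$. Taylor's theorem then gives $A^{-\kappa}\le1+\kappa(a+1.1a^2)$ for large $n$. On the other hand, (5) and the Cauchy–Schwarz inequality give
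$$A'\ge1+\kappa\Big(a+\frac54x^2+\frac{\kappa\rho}2(a-x)^2\Big)\ge1+\kappa\Big(a+\frac{a^2}{4/5+2/(\kappa\rho)}\Big).$$
For large $n$ this is at least $1+\kappa(a+1.1a^2)$. All thresholds on $n$ are absolute. ∎

**Proof of the upper bounds in Theorems 2 and 3.** Theorem 1 covers $n=1$. For $n\ge2$, suppose $P$ and $P'$ have different outcomes and both claim $Q$.

Consider the first tier in which the outcomes differ. It contains a candidate $i$ only under $P$ and a candidate $j$ only under $P'$. So $(i,j)$ is separated under $P$, and $(j,i)$ is separated under $P'$. With $X=X^{ij}$, this gives $\mathbb E_PX\ge0\ge\mathbb E_{P'}X$.

By the definition of $H_n$, (3) holds for some $w,w'$ with at most $n$ nonzero coordinates each. Lemmas 2 and 3(a) exclude this at $\rho=n+2+1/n$. Lemmas 2 and 3(c) exclude it at $\rho=\lambda_n$ for large $n$. ∎

**Proof of the upper bounds in Theorem 4.** Let $m=(M-1)/2$ and $\rho=m+4$. Use the rule $f_{M-1,\rho+1}$. As above, conflicting claims on $Q$ give (3) with $\rho+1$ in place of $\rho$, for some $w,w'\ge0$.

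Let $S=\{k:\mathbb E_QX_k>0\}$, and let $T$ be the set of remaining cuts. Write $w_S,w_T$ for the restrictions of $w$ to these sets. The numbers $w_S\cdot X$ and $w_T\cdot X$ never have opposite signs, so
$$1-e^{-w\cdot X}\le(1-e^{-w_S\cdot X})+(1-e^{-w_T\cdot X}).$$
Inequality (4) with $B=e^{-w_T\cdot X}$ gives
$$\mathbb E_P[1-e^{-w_T\cdot X}]\le D(Q\|P)+w_T\cdot\mathbb E_QX\le D(Q\|P).$$
Subtracting, we get $\rho D(Q\|P)<\mathbb E_P[1-e^{-w_S\cdot X}]$. The same argument gives $\rho D(Q\|P')<\mathbb E_{P'}[1-e^{w'_T\cdot X}]$.

Since $|S|+|T|=2m$, this contradicts Lemmas 2 and 3(b). The rule therefore has rate at least $H_{M-1}/(\rho+1)$, where $\rho+1=(M+9)/2$. Since $H_{M-1}\ge H_n$, this bounds every $\rho_n$. The bound $n+3$ comes from Theorem 3. ∎

### A.3 Lower bounds on the price

**Lemma 4.** *Let $F,F'$ be design-invariant with different outcomes and overlapping supports. Suppose an involution of the set of rankings exchanges them. Then every voting rule $f$ satisfies*
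$$\min\{r(f;F),r(f;F')\}\le-\log(1-d),\qquad\text{where }\ d=\tfrac12\sum_\sigma\big(\sqrt{F(\sigma)}-\sqrt{F'(\sigma)}\big)^2.$$

*Proof.* Let $Q=\sqrt{FF'}/(1-d)$. The divergences $D(Q\|F)$ and $D(Q\|F')$ are equal by symmetry, and their average is $D:=-\log(1-d)$.

On ballots drawn from $Q$, the rule misses at least one of the two outcomes with probability at least $1/2$. Without loss of generality, this is the outcome of $F$ for infinitely many $N$. Fix $\epsilon>0$. By the law of large numbers, $\prod_vF(\sigma_v)/Q(\sigma_v)\ge e^{-N(D+\epsilon)}$ with $Q$-probability tending to 1. So the error under $F$ is at least $\frac14e^{-N(D+\epsilon)}$ for infinitely many $N$. ∎

**A background electorate.** Assume $M\ge6$. Let $O$ be the outcome that divides the order $1,\dots,M$ into tiers, and let $W$ be the size of its first tier. Put $i=W$, $j=W+1$, and $X=X^{ij}$. Let $O'$ be $O$ with $i$ and $j$ exchanged.

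**Lemma 5.** *There is a distribution $F_0$, invariant under exchanging $i$ and $j$, such that*

*(a) $X\in\{\pm e_1,\pm e_W,\pm e_{M-1}\}$ almost surely;*

*(b) $\mathbb E_{F_0}X^{ab}_k>0$ for all $k$ and all $a<b$ with $(a,b)\ne(i,j)$.*

*Proof.* Let $\delta=1/(8M)$. Choose $t$ to be $W$, $1$, or $M-1$ with probabilities $1-2\delta$, $\delta$, and $\delta$, adding the probabilities when values coincide. Place $i$ and $j$ in positions $t,t+1$ in uniformly random order.

Call the candidates $a<W$ *upper* and the candidates $b>W+1$ *lower*. To form $F_1$, fill the free positions from the top with the upper candidates and then the lower ones, each group in uniformly random order. For an upper candidate $a$:

- If $k<W$, then $\Pr(\sigma(a)\le k)\ge(1-2\delta)/M>\delta\ge\Pr(\sigma(i)\le k)$.
- If $k=W$, then $\Pr(\sigma(a)\le k)\ge1-2\delta>\frac12+\delta\ge\Pr(\sigma(i)\le k)$.
- If $W<k<M$, then $\Pr(\sigma(a)\le k)=1>\Pr(\sigma(i)\le k)$.

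Reversing the positions shows that $i$ likewise strictly dominates each lower candidate. The same statements hold for $j$. So $F_1$ satisfies (b), except that equality holds for two candidates in the same group.

To form $F_2$, place $i,j$ in the same way. Fill the free positions with an independent Mallows ranking of the other $M-2$ candidates, with probability proportional to $2^{-\#\text{inversions}}$. For two of these candidates $a<b$, swapping them shows that $\mathbb E[X^{ab}_k\mid t]\ge0$. The inequality is strict if there are free positions on both sides of cut $k$. This holds for $t=1$ when $k\ge3$, and for $t=M-1$ when $k\le M-3$, which covers every $k$.

Now take $F_0=(1-\epsilon)F_1+\epsilon F_2$ with $\epsilon>0$ small. ∎

**Perturbing the background.** Call a cut *free* if it is not $1$, $W$, or $M-1$. At least $M-4$ cuts are free. For each vector $\chi$ of the form $\pm e_k$ or $\pm\mathbf 1$, fix a ranking $\langle\chi\rangle$ on which $X=\chi$. Given a measure $\mu$ on these rankings with total mass $|\mu|=O(\eta)$, put
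$$F_\mu=(1-|\mu|)F_0+\mu.$$
The following facts hold as $\eta\to0$.

1. If every coordinate of $\int X\,d\mu$ is positive, then $F_\mu$ is design-invariant with outcome $O$. If every coordinate is negative, its outcome is $O'$. This follows from Lemma 5(b) and the symmetry of $F_0$.
2. In either case, $R_n(F_\mu)\to0$ for every $n$. Indeed, symmetry gives $\mathbb E_{F_0}e^{\pm w\cdot X}\ge1$, so every scoring rule has rate at most $-\log(1-|\mu|)$ on the pair $\{i,j\}$.
3. For a fixed $\beta$, the pair $\{i,j\}$ eventually determines $r(\beta)$. By Lemma 5(b) and (1), the rates of all other separated pairs stay bounded away from zero.
4. If $\beta$ has steps only at free cuts, then $w\cdot X=0$ on the support of $F_0$. Only $\mu$ then contributes to (1) for this pair.

**Proof of Proposition 1.** Normalize $\sum w_k=1$, and choose $k$ with $w_k>0$. Let $\mu$ put mass $\eta$ on each of $\langle e_k\rangle$ and $\langle-e_k\rangle$, and mass $\eta^2$ on $\langle\mathbf 1\rangle$. Approval at a free cut $K\ne k$ shows that $R_1(F_\mu)\ge\eta^2$. However, for all $s\ge0$,
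$$\mathbb E_{F_\mu}e^{-sw\cdot X}\ge1+\eta s^2w_k^2-\eta^2s\ge1-\frac{\eta^3}{4w_k^2}.$$
So $r(\beta)=O(\eta^3)$. ∎

**Proof of the lower bound in Theorem 2.** Take distinct free cuts $K,K'$ and the following masses.

| | $\langle\mathbf 1\rangle$ | $\langle-\mathbf 1\rangle$ | $\langle e_K\rangle$ | $\langle-e_{K'}\rangle$ |
|---|---|---|---|---|
| $\mu$ | $\eta(1+\eta)$ | $\eta(1-\eta)$ | $2\eta^2(1-\eta)$ | $2\eta^2(1-\eta)$ |
| $\mu'$ | $\eta(1-\eta)$ | $\eta(1+\eta)$ | $2\eta^2(1-\eta)$ | $2\eta^2(1-\eta)$ |

Every coordinate of $\int X\,d\mu$ is at least $2\eta^3$, and every coordinate of $\int X\,d\mu'$ is at most $-2\eta^3$. So the outcomes are $O$ and $O'$.

For $K$-Approval under $F_\mu$, and for $K'$-Approval under $F_{\mu'}$,
$$1-e^{-r}=\eta\big(\sqrt{1+3\eta-2\eta^2}-\sqrt{1-\eta}\big)^2\sim4\eta^3.$$
Lemma 4 applies with $d=\eta(\sqrt{1+\eta}-\sqrt{1-\eta})^2\sim\eta^3$. Every voting rule therefore loses a factor of at least $4-o(1)$ on one of the two distributions. ∎

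**Proof of the lower bounds in Theorems 3 and 4.** Let $M\ge2n+4$, and choose disjoint sets $S,S'$ of $n$ free cuts each. Write $\lambda=\lambda_n$ and $\theta=\lambda/(\lambda-1)$. Since $n=(\lambda-1)^2/\lambda$, we have $n\theta^2=\lambda$ and $n(\theta-1)^2=1/\lambda$. Use the following masses.

| | each $\langle e_k\rangle$, $k\in S$ | each $\langle-e_k\rangle$, $k\in S'$ | $\langle\mathbf 1\rangle$ | $\langle-\mathbf 1\rangle$ |
|---|---|---|---|---|
| $\mu$ | $\eta\theta^2$ | $\eta$ | $\eta(1+\eta)$ | $0$ |
| $\mu'$ | $\eta$ | $\eta\theta^2$ | $0$ | $\eta(1+\eta)$ |

The coordinates of $\int X\,d\mu$ are at least $\eta^2$, and those of $\int X\,d\mu'$ are at most $-\eta^2$. So the outcomes are again $O$ and $O'$.

Under $F_\mu$, use the scoring rule with unit steps on $S$. No ballot in the support scores $j$ above $i$. Letting $s\to\infty$ in (1) gives
$$1-e^{-r}=\eta(n\theta^2+1+\eta)\sim\eta(\lambda+1).$$
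Unit steps on $S'$ give the same rate under $F_{\mu'}$.

Pairing the rankings indexed by $S$ with those indexed by $S'$, and $\langle\mathbf 1\rangle$ with $\langle-\mathbf 1\rangle$, exchanges the two distributions. Lemma 4 therefore applies, with
$$d=\eta\big(n(\theta-1)^2+1+\eta\big)\sim\eta(1+1/\lambda).$$
The ratio $r/d$ tends to $\lambda$. By fact 2, this proves $\rho_{n'}\ge\lambda_n$ for every $n'\ge n$. Also $\lambda_n=n+2-1/\lambda_n>n+1$, and hence $\lambda_n>n+2-1/(n+1)$. This completes Theorem 3.

For Theorem 4, let $n^*=\lfloor M/2\rfloor-2$. If $n\le n^*$, then $\rho_n\ge\lambda_n>n+1$. If $n>n^*$, then $\rho_n\ge\lambda_{n^*}>\lfloor M/2\rfloor-\frac12\ge\frac M2-1$. ∎
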